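\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dBL}{d_{\rm BL}}
\newcommand{\JF}{J^{\rm full}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Polynomial Feedback as the Limit of Mean-Field Teams\\ under Weak Gaussian Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
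We consider $N$ agents who observe a common hidden state through identical private channels, cannot communicate, and control the state through the average of their actions. We assume a finite horizon, transition densities that are Lipschitz in the action and comparable across actions, and a coercive, locally Lipschitz cost with growth between linear and quadratic. When each observation is weakly informative and the actions are unconstrained, we show that the optimal cost over all team policies is close to that of a single controller which is affine in a family of noisy features. The bound is uniform over such channels and over $N$.

For a bounded signal in Gaussian noise of level $\sigma\to\infty$, this yields an infinite sequence of thresholds. If $\sigma^{2k}\ll N\ll\sigma^{2k+2}$, the team value converges to the optimal cost of polynomial feedback of degree $k$. We also identify the limit at each threshold. For a bounded scalar state in Laplace noise, by contrast, $N\gg\sigma^3$ agents attain the fully observed value.

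Finally, for a bounded scalar state, a Lipschitz optimal feedback and a fixed level of Gaussian noise, the worst-case loss relative to full observation has exact order $\log\log N/\log N$. With pooled observations it is $O(1/\sqrt N)$.
\end{abstract}

\section{Introduction}

Large groups of simple devices often steer one shared variable. Appliances react to the frequency of a power grid, flows react to congestion in a network, and small robots push a common load. Each device takes its own noisy reading, and only the aggregate response reaches the plant. If the readings could be pooled, a large group would know the state almost exactly. Without communication, it is not clear how much of this knowledge the group can use.

Bayraktar and Kara \cite{BK} introduced a mean-field model for such systems. Their infinite population problem is an optimization over kernels on entire observation histories, and they propose parametrized and finite-memory policies as a direction for further work. The goal of this paper is to determine which feedback laws the population can implement, and how many agents each law requires. We do this for plants that respond to the average action. Under weak Gaussian observations the answer is a finite dimensional family: the team acts as a polynomial controller, and each additional degree multiplies the required population by the noise variance.

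The model is as follows. The state space $\X$ and the observation space $\Y$ are standard Borel, and $x_0\sim P_0$. At time $t$, agent $i$ observes $y^i_t\sim O(\cdot|x_t)$. Given $x_t$, these observations are independent of each other and of the past. The agent then selects $u^i_t\in\R^d$, and the state moves according to
\begin{align*}
x_{t+1}\sim\T(\cdot|x_t,a_t),\qquad a_t:=\frac1N\sum_{i=1}^Nu^i_t .
\end{align*}
The action $u^i_t$ may be any measurable function of $(y^i_{[0,t]},u^i_{[0,t-1]})$ and of private or common random seeds, and different agents may use different functions. No moment condition is imposed. A team policy $\gamma$ has the cost
\begin{align*}
J^N(\gamma)=\sum_{t=0}^{T-1}\E_\gamma[c(x_t,a_t)],\qquad c\ge0 .
\end{align*}
We write $J^{N,*}_A$ for its infimum under the constraint $|u^i_t|\le A$, and $J^{N,*}$ when $A=\infty$. By conditioning on the seeds, it suffices to consider deterministic policies. Under such a policy $u^i_t$ is a function of $y^i_{[0,t]}$.

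For $A<\infty$ we also allow $N=\infty$. This is the limit problem of \cite{BK}, in which $a_t$ is the mean action of a representative agent given the state path $x_{[0,t]}$.

Our benchmark is the fully observed value $\JF$, the infimum of the cost over measurable feedback laws $a_t=\varphi_t(x_t)$. No causal controller does better \cite[Chapter 8]{BS}.

\subsection{Related Literature}

\noindent{\bf Large decentralized teams.}
For a compact action set and Lipschitz data, \cite{BK} gives an $O(1/\sqrt N)$ bound between the finite and infinite population values. The plant there may depend on the whole empirical distribution of the actions. Asymptotic optimality of symmetric policies in other exchangeable teams is shown in \cite{SY,SSY}, and learning in decentralized partially observed mean-field control is studied in \cite{Cui}. In these works the channel stays fixed as $N$ grows, and the limit is a law of large numbers. We let the signal of each agent vanish, so that fluctuations survive in the limit, and we compare the team with a centralized controller. In decentralized detection \cite{Tsi,SSGY}, a fusion center applies an optimized nonlinear map to the messages. Here the only fusion is averaging.

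\medskip
\noindent{\bf Unbiased estimation and polynomial approximation.}
The constructions that attain our bounds come from statistics. The least variance of an unbiased estimator is a Hilbert space norm determined by the likelihood ratios \cite{Bar}. Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL} estimate nonsmooth functionals through unbiased estimates of smooth approximations. In particular, Hermite polynomials and the rate $\log\log N/\log N$ appear in \cite{CL}, for a functional of $N$ distinct unknown means. The cost $\sigma^{2k}$ of a $k$th moment is familiar from multireference alignment \cite{PWBRS}. The lower bounds in those problems express a lack of information. In ours the pooled data nearly determine the state once $N\gg\sigma^2$, so the converse has to come from the form of the team policy. Our limit problem is in the spirit of the white noise approximation of \cite{Nus}, and the splitting of the fluctuation into a minimal Gaussian part and an independent remainder parallels H\'ajek's convolution theorem \cite{Haj}.

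\subsection{Contributions}
All results hold under Assumption \ref{main}, which asks for comparable Lipschitz transition densities and a coercive, locally Lipschitz cost.
\begin{itemize}
\item In Section \ref{s:limit}, we formulate a centralized problem in which the controller is affine in noisy features of the state path.
\item In Section \ref{s:conv}, we show that its value approximates the value of the team with unconstrained actions, for every weak channel. Asymmetric roles, rare large actions and signaling through the plant therefore bring no asymptotic gain.
\item In Section \ref{s:poly}, we identify the limit for a bounded signal in Gaussian noise with $\sigma\to\infty$. It is the value of degree $k$ feedback when $\sigma^{2k}\ll\min\{N,A^2\}\ll\sigma^{2k+2}$. This covers compact action sets and $N=\infty$. For $A=\infty$ we also treat the thresholds, and a bounded scalar state in Laplace noise. Under an additional mixing condition, and for finite $N$, the costs per stage converge uniformly in the horizon.
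\item In Section \ref{s:rate}, we consider bounded scalar states with Lipschitz optimal feedback, and Gaussian noise with $\sigma$ bounded away from zero. We determine the worst-case loss relative to $\JF$ up to constants, jointly in $N$, $A$ and $\sigma$.
\end{itemize}

\section{Centralized Limit Problems}\label{s:limit}

Suppose that $O(dy|x)=L(x,y)\nu(dy)$, where $\nu$ is a probability measure, $L>0$ is jointly measurable and $L(x,\cdot)\in L^2(\nu)$. We also write $\nu$ for the product measure on $\Y^T$. For a path $\x=(x_0,\dots,x_{T-1})$, let
\[
P_\x=\bigotimes_{t}O(\cdot|x_t),\qquad L_\x(y)=\frac{dP_\x}{d\nu}(y)=\prod_tL(x_t,y_t).
\]
The corresponding expectations are $\E_\nu$ and $\E_\x$. When several agents appear, their observation paths are independent with the indicated law. The norms $\|\cdot\|_p$ are taken under $\nu$, and $\Var(g):=\|g-\E_\nu g\|_2^2$. We set $D=dT$.

\subsection{Affine Control from Noisy Features}

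A function $g=(g_0,\dots,g_{T-1}):\Y^T\to\R^D$ is \emph{causal} if each $g_t$ depends only on $y_{[0,t]}$. For $g\in L^2(\nu)$ put $m_g(\x)=\E_\x g$. If $g$ is causal, block $t$ of $m_g$ depends only on $x_{[0,t]}$.

Let $Z(g)$ be a centered Gaussian process, linear in $g\in L^2(\nu)$ and independent of the initial state and the plant noise, with
\[
\Cov\big(Z(g),Z(g')\big)=\tfrac1N\Cov_\nu(g,g').
\]
For causal $g\in L^2(\nu)$, let $V^N(g)$ be the expected cost when the plant is driven by
\begin{align}\label{surrogate}
(a_0,\dots,a_{T-1})=m_g(\x)+Z(g).
\end{align}
We define $V^{N,*}=\inf_gV^N(g)$.

To interpret \eqref{surrogate}, expand $g$ in a product orthonormal basis $(\psi_\alpha)$ of $L^2(\nu)$ with $\psi_0=1$. The action is then a causal affine function of the features $\E_\x\psi_\alpha+W_\alpha/\sqrt N$, $\alpha\ne0$, where the $W_\alpha$ are independent standard normal variables.

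\subsection{Polynomial Feedback}\label{s:polydef}

Consider the Gaussian channel
\begin{align}\label{gauss}
y^i_t=h(x_t)+\sigma v^i_t,\qquad v^i_t\sim\mathcal N(0,I),
\end{align}
where $h$ is a measurable map into the unit ball of a Euclidean space. Take $\nu=\mathcal N(0,\sigma^2I)$ and write $z=(h(x_0),\dots,h(x_{T-1}))$. The monic Hermite polynomials $H_\alpha(y/\sigma)$ form an orthogonal basis of $L^2(\nu)$. They have squared norms $\alpha!$ and satisfy $\E_\x H_\alpha(y/\sigma)=(z/\sigma)^\alpha$. For $g=\sum_\alpha\theta_\alpha\sigma^{|\alpha|}H_\alpha(y/\sigma)$ with $\theta_\alpha\in\R^D$, the control \eqref{surrogate} becomes
\begin{align}\label{hermite}
\sum_\alpha\theta_\alpha z^\alpha+\sum_{\alpha\ne0}\theta_\alpha\sqrt{\frac{\alpha!\,\sigma^{2|\alpha|}}{N}}\;W_\alpha .
\end{align}
Causality means that block $t$ of $\theta_\alpha$ vanishes whenever $\alpha$ involves a time later than $t$.

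We define $J_k$ as the infimum of the cost over causal polynomial controls $\sum_{|\alpha|\le k}\theta_\alpha z^\alpha$. Thus $J_0$ is the open loop value and $J_1$ is the value of affine feedback. For $k\ge1$ and $\rho>0$, we define $J_{k,\rho}$ as the infimum over the causal controls
\begin{align}\label{critical}
\sum_{|\alpha|\le k}\theta_\alpha z^\alpha+\sum_{|\alpha|=k}\theta_\alpha\sqrt{\rho\,\alpha!}\;W_\alpha .
\end{align}
For fixed $k$, these problems have $O(T^{k+1})$ real parameters.

\section{Convergence of Value Functions}\label{s:conv}

\begin{assumption}\label{main}
There are constants $K\ge1$ and $r\in[1,2]$ with the following properties.
\begin{itemize}
\item[i.] $\T(dx'|x,a)=\tau(x'|x,a)\,\T(dx'|x,0)$, where $\tau$ is measurable, $K^{-1}\le\tau\le K$, and $\tau$ is $K$-Lipschitz in $a$.
\item[ii.] The cost $c\ge0$ is measurable, $c(x,0)\le K$, $c(x,a)\ge K^{-1}|a|^r-K$, and
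\[
|c(x,a)-c(x,a')|\le K|a-a'|\,(1+|a|+|a'|)^{r-1}.
\]
\end{itemize}
\end{assumption}

No regularity in $x$ and no convexity is required. Part i holds, for example, for finite state models whose transition probabilities are Lipschitz in $a$ and bounded away from zero.

We call the channel \emph{$(N,\eps)$-weak} if, with $p=8+\log N$,
\[
\|L(x,\cdot)-1\|_p\le\eps\quad\text{and}\quad\|L(x,\cdot)^{-1}-1\|_p\le\eps\qquad\text{for all }x\in\X .
\]

\begin{theorem}\label{t:main}
Under Assumption \ref{main}, there is a constant $C$, depending only on $K,d,T$, such that
\[
\big|J^{N,*}-V^{N,*}\big|\le C\eps^{1/84}
\]
for every $P_0$, every $1\le N<\infty$, every $\eps\in(0,1]$ and every $(N,\eps)$-weak channel.
\end{theorem}

The exponent is not optimized. In this section $C$ denotes constants that depend only on $K,d,T$. We write $\dBL(U,U')$ for the supremum of $|\E f(U)-\E f(U')|$ over $1$-Lipschitz functions with $|f|\le1$. Expanding the product that defines $L_\x$ gives
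\begin{align}\label{weakpath}
\|L_\x^{\pm1}-1\|_p\le(1+\eps)^T-1\le C\eps .
\end{align}

The state path carries information about the actions, so the agents are not conditionally independent given the path. We restore independence by a change of measure, as in Witsenhausen's static reduction \cite{Wit}. Let $\Lambda$ be the law of $\x$ under the zero control, and for $a\in\R^D$ set
\[
G(\x,a)=\prod_{t=0}^{T-2}\tau(x_{t+1}|x_t,a_t)\cdot\sum_{t=0}^{T-1}c(x_t,a_t),\qquad w(a)=(1+|a|)^r .
\]
A deterministic team policy is given by causal functions $\xi_i=(u^i_t/N)_t$, and the vector of average actions is $S=\sum_i\xi_i(y^i)$. Writing out the joint law of the states and the observations gives
\begin{align}\label{static}
J^N(\gamma)=\int\E_\x G(\x,S)\,\Lambda(d\x),\qquad V^N(g)=\int\E\,G\big(\x,m_g(\x)+Z(g)\big)\,\Lambda(d\x).
\end{align}
Assumption \ref{main} and $w(a+v)\le w(a)w(v)$ imply
\begin{align}\label{G}
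\begin{gathered}
0\le G(\x,a)\le Cw(a),\qquad w(a)\le C(1+G(\x,a)),\\
|G(\x,a+v)-G(\x,a)|\le Cw(a)\,(|v|+|v|^2).
\end{gathered}
\end{align}

The zero control costs at most $KT$, so in both problems we only consider policies of cost at most $KT$. Since $w$ is convex and even, $\E w(m+Z(g))$ is at least $w(m)$ and at least $\E w(Z(g))$. Therefore
\begin{align}\label{apriori}
V^N(g)\le KT\quad\Longrightarrow\quad\int w(m_g)\,d\Lambda\le C\quad\text{and}\quad\Var(g)\le CN .
\end{align}

\begin{proof}[Proof of Theorem \ref{t:main}]
We use Lemmas \ref{l:transfer}--\ref{l:compare}, which are stated and proved below. Both values lie in $[0,KT]$, so we may assume that $\eps$ is smaller than a constant depending on $K,d,T$. Set $\delta=\eps^{1/3}$ and $b=\eps^{-1/21}$.

We first bound the team value from below. Fix a deterministic policy $\gamma$ of cost at most $KT$.

\medskip
\noindent\emph{Step 1: the size of the fluctuations.}
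By \eqref{static} and \eqref{G}, $\int\E_\x w(S)\,d\Lambda\le C$. Hence $\E_{\x^\circ}|S|\le C$ for some path $\x^\circ$. The independent summands $\xi_i$ are then integrable under $P_{\x^\circ}$. Define
\[
\zeta_i=\xi_i-\E_{\x^\circ}\xi_i,\qquad q_i=\min\{|\zeta_i|^2,1\},\qquad Q=\sum_iq_i(y^i).
\]
The Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT} states that $\E(\sum_iX_i^2)^{1/2}\le C\,\E|\sum_iX_i|$ for independent centered real variables. Applied to each coordinate, it gives $\E_{\x^\circ}(\sum_i|\zeta_i(y^i)|^2)^{1/2}\le C$.

In particular $\E_{\x^\circ}\sqrt Q\le C$. The variance of $Q$ is at most its mean, so Chebyshev's inequality gives $\E_{\x^\circ}Q\le C$. Also,
\[
1-\exp\Big(-\sum_iP_{\x^\circ}(|\zeta_i|>\lambda)\Big)\le P_{\x^\circ}\Big(\max_i|\zeta_i(y^i)|>\lambda\Big)\le \frac C\lambda .
\]
Together these bounds give $\sum_iP_{\x^\circ}(|\zeta_i|>\lambda)\le C/\lambda$ for $\lambda\ge1$. By Lemma \ref{l:transfer}, under $\nu$ and under every $P_\x$,
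\begin{align}\label{sizes}
\sum_i\E q_i\le C,\qquad\sum_i\PP(|\zeta_i|>\lambda)\le C\lambda^{-1/2}\quad(\lambda\ge1).
\end{align}

Let $\hat\zeta_i$ be $\zeta_i$ with each coordinate clipped to $[-1,1]$. Define a function of a \emph{single} observation path by
\[
g=\sum_i\big(\E_{\x^\circ}\xi_i+\hat\zeta_i\big).
\]
It is causal and bounded, and $\Var(g)\le N\sum_i\E_\nu|\hat\zeta_i|^2\le CN$. Under $P_\x$,
\[
U_\x:=S-m_g(\x)=\sum_i\big(\hat\zeta_i(y^i)-\E_\x\hat\zeta_i\big)+\sum_i(\zeta_i-\hat\zeta_i)(y^i).
\]
The first sum has second moment at most $C$. The second is bounded by $Q\max_i|\zeta_i(y^i)|$. Thus \eqref{sizes} gives
\begin{align}\label{tail}
\PP(|U_\x|>\lambda)\le C\lambda^{-1/4},
\end{align}
and the same holds for the analogous variable $U_\nu$ formed under $\nu$. It follows that $w(m_g(\x))\le C\,\E_\x w(S)$, and so $\int w(m_g)\,d\Lambda\le C$.

\medskip
\noindent\emph{Step 2: the part of the policy that carries signal.}
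Apply Lemma \ref{l:proj} with $\Lambda'$ proportional to $w(m_g)\Lambda$ and $\vartheta=\delta/\sqrt N$. We obtain a projection $\Pi$, the causal function $g'=\E_\nu g+\Pi g$, and the error $\Delta=m_{g'}-m_g$, with
\begin{align}\label{Delta}
\int w(m_g)|\Delta|^2\,d\Lambda\le C\delta^2,\qquad\int w(m_g)|\Delta|\,d\Lambda\le C\delta .
\end{align}

\medskip
\noindent\emph{Step 3: the fluctuation contains the noise $Z(g')$.}
Apply Lemma \ref{l:clt} with $\eta=\delta$, and let $\mu_i,s_i,\Gamma,R$ be as in that lemma. We have $\hat\zeta_i=\mu_i+s_i+j_i$, where
\[
j_i=(\hat\zeta_i-\mu_i)\one\{|\zeta_i|>\delta\},\qquad|j_i|\le Cq_i/\delta .
\]
Put $s=\sum_is_i$ and $j=\sum_ij_i$, again as functions of a single observation path. Then $\Pi g=\Pi s+\Pi j$. If $\psi$ lies in the range of $\Pi$ and $\|\psi\|_2=1$, Lemmas \ref{l:transfer} and \ref{l:proj} give
\[
|\E_\nu[\psi j]|\le\frac C\delta\|\psi\|_p\le\frac{C\eps\sqrt N}{\delta^2}=C\delta\sqrt N .
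\]
Hence $\|\Pi j\|_2\le C\delta\sqrt N$, and $\E|Z(g')-Z(\Pi s)|\le C\delta$.

Since $\Pi$ is a contraction, the Cauchy--Schwarz inequality gives the matrix inequalities
\[
\tfrac1N\Cov_\nu(\Pi s)\preceq\tfrac1N\Cov_\nu(s)\preceq\sum_i\Cov_\nu(s_i)=\Gamma .
\]
So $\mathcal N(0,\Gamma)$ is the law of $Z(\Pi s)+Z'$, where $Z'$ is a centered Gaussian vector with $\E|Z'|^2\le C$. We take $Z(\cdot)$, $Z'$ and $R$ independent, and set $R'=R+Z'$. Lemma \ref{l:clt} now yields
\begin{align}\label{conv}
\dBL\big(U_\x,\,Z(g')+R'\big)\le C\eps^{1/9}\qquad\text{for every }\x .
\end{align}
The law of $R'$ does not depend on $\x$. Moreover $R=U_\nu-\sum_is_i(y^i)$, and the last sum has second moment at most $C$. Thus \eqref{tail} gives $\PP(|R'|>b)\le Cb^{-1/4}$.

\medskip
\noindent\emph{Step 4: removing the remainder.}
Apply Lemma \ref{l:compare} with $m=m_g(\x)$, $U=U_\x$, $Y=Z(g')$ and the remainder $R'$, and integrate over $\Lambda$. By \eqref{static}, \eqref{Delta} and \eqref{conv},
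\[
J^N(\gamma)\ge\E\big[V^N(g'+R');\,|R'|\le b\big]-C\big(b^2\eps^{1/9}+b^{-2}\big).
\]
For each value of $R'$, the function $g'+R'$ is causal, so $V^N(g'+R')\ge V^{N,*}$. Therefore
\[
J^N(\gamma)\ge V^{N,*}-C\big(b^{-1/4}+b^2\eps^{1/9}\big)\ge V^{N,*}-C\eps^{1/84}.
\]

\medskip
We now prove the upper bound. Fix a causal $g\in L^2(\nu)$ with $V^N(g)\le KT$. By \eqref{apriori}, we can define $\Pi$, $g'$ and $\Delta$ as in Step 2, and \eqref{Delta} holds.

Let $\phi=\Pi g/N$. Then $N\|\phi\|_2^2\le C$, and Lemma \ref{l:proj} gives $\|\phi\|_p\le\beta:=C\eps^{2/3}$. Let $\zeta$ be $\phi$ with each coordinate clipped to $[-e^2\beta,e^2\beta]$. Then
\[
\|\phi-\zeta\|_2^2\le\E_\nu\big[|\phi|^2;\,|\phi|>e^2\beta\big]\le\beta^2e^{-2(p-2)}\le\beta^2/N^2 .
\]
So the causal function $\tilde g=\E_\nu g+N\zeta$ satisfies $\|\tilde g-g'\|_2\le\beta$. In particular $|m_{\tilde g}-m_{g'}|\le C\beta$ and $\E|Z(\tilde g)-Z(g')|\le\beta$.

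By orthogonality, $Z''=Z(g-g')$ is independent of $Z(g')$. Let every agent play $\tilde g(y^i)+Z''$, with $Z''$ used as a common seed, and call this policy $\gamma$. Under $P_\x$ we have $S=m_g(\x)+\Delta(\x)+Y$, where
\[
Y=(m_{\tilde g}-m_{g'})(\x)+\sum_i\big(\zeta(y^i)-\E_\x\zeta\big)+Z''.
\]
The terms of the sum are independent and bounded, with total variance at most $C$ by Lemma \ref{l:transfer}. Hence $\E|Y|^4\le C$.

Apply Lemma \ref{l:clt} with $\zeta_i=\zeta$ and $\eta=\sqrt De^2\beta\le1$. Here $R=0$, and $\Gamma$ is the covariance of $Z(\tilde g)$. It follows that $\dBL(Z(g),Y)\le C\eps^{1/9}$. Lemma \ref{l:compare}, with $U=Z(g)$ and no remainder, then gives
\[
V^N(g)\ge J^N(\gamma)-C\big(b^2\eps^{1/9}+b^{-2}\big)\ge J^N(\gamma)-C\eps^{1/84}.
\]
Taking the infimum over $g$ completes the proof.
\end{proof}

The next four lemmas are stated in the setting of Theorem \ref{t:main}. The first explains the choice of the exponent $p$.

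\begin{lemma}\label{l:transfer}
Let $q_1,\dots,q_N:\Y^T\to[0,1]$ be measurable. For every $\psi\in L^p(\nu)$,
\[
\sum_i\E_\nu[|\psi|q_i]\le e\|\psi\|_p\Big(\sum_i\E_\nu q_i\Big)^{1-1/p}.
\]
If $\sum_i\E q_i=s$ under one of the laws $\nu$, $P_\x$ $(\x\in\X^T)$, then under any other of them the sum is at most $C\max\{s,\sqrt s\}$.
\end{lemma}

\begin{proof}
Let $\bar q=\frac1N\sum_iq_i\le1$. H\"older's inequality gives $\E_\nu[|\psi|\bar q]\le\|\psi\|_p(\E_\nu\bar q)^{1-1/p}$. The first claim follows because $N^{1/p}\le e$.

Taking $\psi=L_\x$ passes from $\nu$ to $P_\x$. For the reverse passage, use the same argument under $P_\x$ with $\psi=1/L_\x$. Its $L^p(P_\x)$ norm is $(\E_\nu L_\x^{1-p})^{1/p}$, which is at most $C$ by \eqref{weakpath}. At most two passages are needed, and $(1-1/p)^2\ge1/2$.
\end{proof}

\begin{lemma}\label{l:clt}
Let $\zeta_i:\Y^T\to\R^D$, $i\le N$, be measurable, let $q_i=\min\{|\zeta_i|^2,1\}$, and suppose that $\sum_i\E_\nu q_i\le C_1$. Let $\hat\zeta_i$ be $\zeta_i$ with each coordinate clipped to $[-1,1]$. For $\eta\in(0,1]$ put
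\[
\mu_i=\E_\nu\big[\zeta_i\,\big|\,|\zeta_i|\le\eta\big],\qquad s_i=(\zeta_i-\mu_i)\one\{|\zeta_i|\le\eta\},\qquad\Gamma=\sum_i\Cov_\nu(s_i),
\]
with $\mu_i=0$ if the conditioning event is null. Define
\begin{align*}
U_\x&=\sum_i\big(\zeta_i(y^i)-\E_\x\hat\zeta_i\big),&&y^i\sim P_\x\text{ independent},\\
R&=\sum_i\big((\zeta_i-s_i)(y^i)-\E_\nu\hat\zeta_i\big),&&y^i\sim\nu\text{ independent},
\end{align*}
and let $Z_\Gamma\sim\mathcal N(0,\Gamma)$ be independent of $R$. Then $\dBL(U_\x,R+Z_\Gamma)\le C(\eps+\eta)^{1/3}$ for every $\x$, where $C$ also depends on $C_1$.
\end{lemma}

\begin{proof}
We prove the bound $C(\eps+\eta)$ for test functions whose derivatives of orders $0,\dots,3$ are bounded by one. The lemma then follows by smoothing a Lipschitz test function at scale $(\eps+\eta)^{1/3}$. Following Lindeberg, we replace one summand at a time and condition on the others. Below, $f$ denotes the resulting translate of the test function.

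We first replace $P_\x$ by $\nu$. Let $e_i=\E_\x\hat\zeta_i-\E_\nu\hat\zeta_i$, so that $|e_i|\le C\eps(\E_\nu q_i)^{1/2}$ by \eqref{weakpath}. The error of the $i$th replacement is
\begin{align*}
\E_\x f(\zeta_i-e_i)-\E_\nu f(\zeta_i)
&=\E_\x\big[f(\zeta_i-e_i)-f(\zeta_i)+\nabla f(0)\cdot e_i\big]\\
&\quad+\E_\nu\big[(L_\x-1)\big(f(\zeta_i)-f(0)-\nabla f(0)\cdot\hat\zeta_i\big)\big].
\end{align*}
Its absolute value is at most $C|e_i|\big((\E_\x q_i)^{1/2}+|e_i|\big)+C\,\E_\nu[|L_\x-1|q_i]$. By the Cauchy--Schwarz inequality and Lemma \ref{l:transfer}, these errors sum to at most $C\eps$.

Next, under $\nu$, write $\zeta_i=\rho_i+s_i$ and replace $s_i$ by an independent centered Gaussian vector $Z_i$ with the same covariance $\Gamma_i$. Let $v_i=\E_\nu|s_i|^2$, so that $v_i\le\min\{\eta^2,\E_\nu q_i\}$. We have $\E_\nu s_i=0$ and $|s_i|\le2\eta$, and $\rho_i=\mu_i$ whenever $s_i\ne0$. Taylor expansion therefore gives
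\begin{align*}
\E[f(\rho_i+s_i)-f(\rho_i)]&=\E[f(\mu_i+s_i)-f(\mu_i)]=\tfrac12\operatorname{tr}\big(\nabla^2f(\mu_i)\Gamma_i\big)+O(\eta v_i),\\
\E[f(\rho_i+Z_i)-f(\rho_i)]&=\tfrac12\operatorname{tr}\big(\E\nabla^2f(\rho_i)\,\Gamma_i\big)+O(\eta v_i).
\end{align*}
Since $\min\{|\rho_i-\mu_i|,1\}\le2\sqrt{q_i}$, the two traces differ by at most $Cv_i(\E_\nu q_i)^{1/2}\le C\eta\,\E_\nu q_i$. The errors sum to at most $C\eta$.
\end{proof}

\begin{lemma}\label{l:proj}
Let $\Lambda'$ be a probability measure on $\X^T$ and let $\vartheta>0$. There is an orthogonal projection $\Pi$ on $L^2(\nu)$ whose range consists of mean zero functions, which maps functions of $y_{[0,t]}$ to functions of $y_{[0,t]}$ for every $t$, and which satisfies
\[
\int\big|\E_\x[g-\E_\nu g-\Pi g]\big|^2\Lambda'(d\x)\le C\vartheta^2\Var(g),\qquad\|\Pi g\|_p\le\frac{C\eps}{\vartheta}\|\Pi g\|_2
\]
for all $g\in L^2(\nu)$. On vector valued functions, $\Pi$ acts coordinatewise.
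\end{lemma}

\begin{proof}
For a nonempty set $B$ of times, let $\mathcal H_B$ consist of the functions in $L^2(\nu)$ that depend only on $(y_t)_{t\in B}$ and integrate to zero in each of these variables. The mean zero functions form the orthogonal sum of the spaces $\mathcal H_B$. The component of $L_\x$ in $\mathcal H_B$ is
\[
L_{\x,B}=\prod_{t\in B}\big(L(x_t,y_t)-1\big),\qquad\|L_{\x,B}\|_p\le\eps .
\]
Define the bounded operator $F_B:\mathcal H_B\to L^2(\Lambda')$ by $F_Bf(\x)=\E_\x f=\E_\nu[fL_{\x,B}]$. Let $\Pi_B$ be the spectral projection of $F_B^*F_B$ for $[\vartheta^2,\infty)$. Let $\Pi=\bigoplus_B\Pi_B$, extended by zero on the constants. It preserves each $\mathcal H_B$, which gives the causality claim.

On the kernel of $\Pi_B$ we have $\|F_Bf\|\le\vartheta\|f\|_2$. A function $f$ in the range of $\Pi_B$ can be written as
\[
f=F_B^*v=\int v(\x)L_{\x,B}\,\Lambda'(d\x),\qquad v=F_B(F_B^*F_B)^{-1}f ,
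\]
where $\|v\|_{L^2(\Lambda')}\le\|f\|_2/\vartheta$. Minkowski's inequality gives $\|f\|_p\le\eps\|f\|_2/\vartheta$. Summing over the fewer than $2^T$ sets $B$ proves both bounds.
\end{proof}

\begin{lemma}\label{l:compare}
Let $U,Y,R$ be random vectors in $\R^D$ with $\E|Y|^4\le C_1$. For all $m,\Delta\in\R^D$, $b\ge1$ and $\x\in\X^T$,
\begin{align*}
\E\,G(\x,m+U)\ge{}&\E\big[G(\x,m+\Delta+Y+R);\,|R|\le b\big]\\
&-Cw(m)\Big(b^2\dBL(U,Y+R)+b^2|\Delta|+|\Delta|^2+b^{-2}\Big),
\end{align*}
where $C$ also depends on $C_1$.
\end{lemma}

\begin{proof}
Let $U'=\Delta+Y+R$. Take a $1$-Lipschitz function $\chi:\R^D\to[0,1]$ that equals one for $|v|\le2b$ and zero for $|v|\ge2b+1$. By \eqref{G}, the function $v\mapsto G(\x,m+v)\chi(v)$ has supremum and Lipschitz constant at most $Cb^2w(m)$. Since $G\ge0$,
\[
\E\,G(\x,m+U)\ge\E\big[G(\x,m+U');\,|U'|\le2b\big]-Cb^2w(m)\big(\dBL(U,Y+R)+|\Delta|\big).
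\]
On the event $\{|R|\le b,\ |U'|>2b\}$ we have $|\Delta+Y|>b$ and $|U'|\le2|\Delta+Y|$. Considering which of $|\Delta|$ and $|Y|$ is larger, we find that on this event
\[
G(\x,m+U')\le Cw(m)|\Delta+Y|^2\le Cw(m)\big(|\Delta|^2+|Y|^4/b^2\big).
\]
Taking expectations proves the claim.
\end{proof}

\begin{cor}[Near Optimality of Symmetric Policies]
In the setting of Theorem \ref{t:main}, some deterministic policy that is the same for all agents has cost at most $J^{N,*}+C\eps^{1/84}$.
\end{cor}

\begin{proof}
Apply the construction in the upper bound to a nearly optimal $g$. Fix a value of the seed $Z''$ whose conditional cost does not exceed the average, and use the lower bound of the theorem.
\end{proof}

\section{Convergence to Polynomial Feedback}\label{s:poly}

We now fix the plant, the cost and the horizon, and let $(N,A,\sigma)$ vary along a sequence with $\sigma\to\infty$. One of $N$ and $A$ may be infinite. We set
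\[
M=\min\{N,A^2\}.
\]

\begin{theorem}\label{t:poly}
Let Assumption \ref{main} hold, let the channel be \eqref{gauss}, and fix an integer $k\ge0$. As $\sigma\to\infty$, the following hold.
\begin{itemize}
\item[i.] If $M/\sigma^{2k+2}\to0$, then $\liminf J^{N,*}_A\ge J_k$.
\item[ii.] If $M/\sigma^{2k}\to\infty$, then $\limsup J^{N,*}_A\le J_k$.
\item[iii.] If $A=\infty$, $k\ge1$ and $\sigma^{2k}/N\to\rho\in(0,\infty)$, then $J^{N,*}\to J_{k,\rho}$.
\end{itemize}
In particular, $J^{N,*}_A\to J_k$ whenever $\sigma^{2k}\ll M\ll\sigma^{2k+2}$.
\end{theorem}

\begin{proof}
Under $\nu$, $\log L(x,\cdot)$ is Gaussian with variance at most $\sigma^{-2}$ and mean of size at most $\sigma^{-2}$. The inequality $|e^s-1|\le|s|e^{|s|}$ and the Cauchy--Schwarz inequality show that the channel is $(N,C\sqrt p/\sigma)$-weak when $p\le\sigma^2$. Theorem \ref{t:main} therefore gives $J^{N,*}-V^{N,*}\to0$ whenever $N$ is bounded by a power of $\sigma$.

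For $g$ with Hermite coefficients $\theta_\alpha$ and $\sigma\ge1$, the Cauchy--Schwarz inequality also gives, uniformly in $\x$,
\begin{align}\label{rem}
\Big|\sum_{|\alpha|>k}\theta_\alpha z^\alpha\Big|^2\le\Var(g)\sum_{n>k}\frac{(|z|^2/\sigma^2)^n}{n!}\le\frac{C\Var(g)}{\sigma^{2k+2}} .
\end{align}

\medskip
\noindent\emph{Proof of i.} By passing to subsequences, we may assume that $N/\sigma^{2k+2}$ either tends to zero or is bounded away from zero.

In the first case, $J^{N,*}_A\ge J^{N,*}\ge V^{N,*}-o(1)$. Let $V^N(g)\le KT$, and delete the terms $\theta_\alpha z^\alpha$ with $|\alpha|>k$ from \eqref{hermite}. By \eqref{G}, \eqref{apriori} and \eqref{rem}, the cost changes by $o(1)$, uniformly in $g$. Conditionally on the noise, what remains is a causal polynomial control of degree at most $k$. Its cost is at least $J_k$.

In the second case, $A/\sigma^{k+1}\to0$ and $A^2/N\to0$. Take a policy of cost at most $KT$, deterministic if $N<\infty$. Let $g=\sum_i\xi_i$, or for $N=\infty$ let $g$ be the mean action given the observation path. Then $\Var(g)\le TA^2$ and $\E_\x|S-m_g(\x)|^2\le TA^2/N$. Jensen's inequality gives $\int w(m_g)\,d\Lambda\le C$. By \eqref{G} and \eqref{rem}, the cost is within $o(1)$ of the cost of the polynomial control $\sum_{|\alpha|\le k}\theta_\alpha z^\alpha$.

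\medskip
\noindent\emph{Proof of ii.} The scalar polynomials $H_0,\dots,H_k$ are linearly independent on $[-1,1]$. Hence there are bounded functions $\psi_0=1,\psi_1,\dots,\psi_k$ on $\R$ such that $\E[\psi_n(v)H_l(v)]=n!\,\one\{n=l\}$ for $n,l\le k$ and $v\sim\mathcal N(0,1)$. For $|\alpha|\le k$, let $\psi_\alpha$ be the corresponding product over the coordinates. By \eqref{rem},
\[
\E_\x\big[\sigma^{|\alpha|}\psi_\alpha(y/\sigma)\big]=z^\alpha+O(1/\sigma).
\]
Given a causal polynomial control with coefficients $\theta_\alpha$, let every agent play
\begin{align}\label{policy}
\sum_{|\alpha|\le k}\theta_\alpha\,\sigma^{|\alpha|}\,\psi_\alpha(y^i/\sigma).
\end{align}
This rule is causal and of size $O(\sigma^k)$, so it eventually satisfies the bound $A$. The average action has variance $O(\sigma^{2k}/N)\to0$. By \eqref{static} and \eqref{G}, the cost converges to that of the given polynomial control.

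\medskip
\noindent\emph{Proof of iii.} It suffices to show that $V^{N,*}\to J_{k,\rho}$. For fixed coefficients supported on $|\alpha|\le k$, the control \eqref{hermite} converges to \eqref{critical} in mean square. This gives the upper bound, by \eqref{G} and the boundedness of the Gaussian moments.

For the lower bound, let $V^N(g)\le KT$ and delete the terms $\theta_\alpha z^\alpha$ with $|\alpha|>k$ as in part i. Then multiply the noise terms with $|\alpha|=k$ by $(\rho N/\sigma^{2k})^{1/2}$, which tends to one. Their total variance is bounded by \eqref{apriori}, so the cost again changes by $o(1)$, uniformly in $g$. Conditionally on the noise terms with $|\alpha|\ne k$, the control has the form \eqref{critical}. Its cost is therefore at least $J_{k,\rho}$.
\end{proof}

\begin{remark}
For $k=1$, the vector $z+\sqrt\rho\,W$ in \eqref{critical} is the limit in law of the pooled observation $\frac1N\sum_iy^i$. At the scale $N\asymp\sigma^2$, the team thus performs as the best \emph{affine} controller that has access to all the data.
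\end{remark}

\begin{remark}
The policy \eqref{policy} can be run with very little memory. Divide the population into nearly equal groups, one for each monomial, and let each group play its own term divided by its share of the population. The proof of part ii is unchanged. Since $\psi_\alpha$ is a product, each agent stores only one running product.
\end{remark}

\begin{cor}[Recovering the Fully Observed Value]\label{c:full}
In the setting of Theorem \ref{t:poly}, let $h$ be one-to-one. Then $J^{N,*}_A\to\JF$ if $\log M/\log\sigma\to\infty$, and there is a model for which this condition is also necessary. An unconstrained controller that pools the observations attains $\JF$ in the limit as soon as $N/\sigma^2\to\infty$.
\end{cor}

\begin{proof}
By \eqref{G}, a feedback law $(\varphi_t(x_t))_t$ of finite cost lies in $L^r(\Lambda)$, and the cost is continuous on $L^r(\Lambda)$. Each $\varphi_t$ is a measurable function of the bounded vector $h(x_t)$. Both the polynomials and the smooth compactly supported functions of $h(x_t)$ approximate it in $L^r(\Lambda)$.

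The first approximation gives $J_k\downarrow\JF$, so sufficiency follows from Theorem \ref{t:poly}(ii). The second, applied to $\frac1N\sum_iy^i_t$, gives the claim about pooling.

For necessity, let $T=1$, let $x_0$ be uniform on $[-1,1]$, and take $h(x)=x$ and $c(x,a)=(a-e^x)^2$. By Rodrigues' formula, every Legendre coefficient of $e^x$ is nonzero. Hence $J_0>J_1>\cdots>0=\JF$. If $\log M/\log\sigma$ is bounded above along a subsequence, Theorem \ref{t:poly}(i) keeps the value away from zero along it.
\end{proof}

Over a long horizon, one agent can collect enough observations to overcome its noise. The next result shows that this does not help if the plant mixes. We add the horizon to the notation.

\begin{cor}[Uniformity in the Horizon]
In the setting of Theorem \ref{t:poly}, suppose also that $N<\infty$ and that $\T(\cdot|x,0)\le K\,\T(\cdot|x',0)$ for all $x,x'$. If $\sigma^{2k}\ll M\ll\sigma^{2k+2}$, then
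\[
\sup_{T\ge1}\frac1T\big|J^{N,*}_A(T)-J_k(T)\big|\to0 .
\]
In case iii of the theorem, the same holds with $J_{k,\rho}(T)$.
\end{cor}

\begin{proof}
Fix $N,A,\sigma$. Let $v_n$ be the infimum of the $n$-stage team cost over all policies and all known initial states. Then $v_n\le v_{n+1}\le v_n+K$. Any block of $n$ stages has expected cost at least $v_n$, as we see by conditioning on its first state and on all earlier observations.

Choose a state $x'$ and a deterministic $(n+1)$-stage policy with cost at most $v_{n+1}+1$. Fixing suitable values of the first observations, we obtain an action $a$ and an $n$-stage policy whose cost $f(x_1)$ from the state $x_1$ satisfies
\[
f\ge v_n,\qquad\int(f-v_n)\,d\T(\cdot|x',a)\le K+1 .
\]
We have $\T(\cdot|x,0)\le K^2\,\T(\cdot|x',a)$ for every $x$. So playing zero and then this policy costs at most $v_n+C'$ from every state, where $C'=K+K^2(K+1)$.

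Thus for every $n\ge1$ some $n$-stage policy costs at most $v_n+C'$ from every state. Using it once, and then repeatedly, gives
\[
v_T\le J^{N,*}_A(T)\le v_T+C',\qquad nv_T\le v_{nT}\le T(v_n+C').
\]
Exchanging the roles of $n$ and $T$, we get $|J^{N,*}_A(T)/T-J^{N,*}_A(n)/n|\le2C'/n$ for $T\ge n$. The limit values inherit this inequality. Apply Theorem \ref{t:poly} to the horizons $1,\dots,n$, and then let $n\to\infty$.
\end{proof}

The number of thresholds depends on the noise distribution. For Laplace noise there are only two.

\begin{theorem}\label{t:laplace}
Let Assumption \ref{main} hold with $\X=[-1,1]$ and $A=\infty$. Let $y^i_t=x_t+\sigma v^i_t$, where $v^i_t$ has density $\frac12e^{-|v|}$, and define $J_0,J_1$ with $h(x)=x$. As $\sigma\to\infty$,
\[
J^{N,*}\to\begin{cases}J_0&\text{if }N\ll\sigma^2,\\ J_1&\text{if }\sigma^2\ll N\ll\sigma^3,\\ \JF&\text{if }N\gg\sigma^3.\end{cases}
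\]
\end{theorem}

\begin{proof}
Take $\nu=O(\cdot|0)$, so that $L(x,y)=\exp((|y|-|y-x|)/\sigma)$. The channel is $(N,C/\sigma)$-weak for every $N$, so it suffices to study $V^{N,*}$.

The function $L(x,y)-1-x\operatorname{sgn}(y)/\sigma$ is $O(\sigma^{-2})$ for $|y|>1$. It is $O(\sigma^{-1})$ on $[-1,1]$, a set of $\nu$-measure at most $1/\sigma$. Consequently
\[
\|L_\x-1\|_2\le\frac C\sigma,\qquad\Big\|L_\x-1-\frac1\sigma\sum_tx_t\operatorname{sgn}(y_t)\Big\|_2\le\frac C{\sigma^{3/2}} .
\]
If $\Var(g)\le CN$, then $m_g$ is uniformly within $C(N/\sigma^2)^{1/2}$ of a constant, and within $C(N/\sigma^3)^{1/2}$ of a causal affine function. The lower bounds $J_0$ and $J_1$ follow as in Theorem \ref{t:poly}(i). The lower bound $\JF$ always holds.

For the upper bounds, constant controls are always available. An affine control is $m_g$ for the same affine function $g$ of the observations, and $\Var(g)=O(\sigma^2)$. Finally, let the $\varphi_t$ be smooth with compact support, and put $g_t=(\varphi_t-\sigma^2\varphi_t'')(y_t)$. The noise has characteristic function $1/(1+\sigma^2\omega^2)$, so $\E_\x g_t=\varphi_t(x_t)$. The density of $\nu$ is at most $1/\sigma$, so $\Var(g)=O(\sigma^3)$. Such feedback laws approach $\JF$, as in the proof of Corollary \ref{c:full}.
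\end{proof}

\section{Rate of Convergence to the Fully Observed Value}\label{s:rate}

We no longer assume that $\sigma$ is large. Let $\X=[-1,1]$ and $d=1$, and let the channel be \eqref{gauss} with $h(x)=x$. For $2\le M=\min\{N,A^2\}<\infty$, define the \emph{effective degree} $k_*>0$ by
\[
k_*\log(2+\sigma^2k_*)=\log M .
\]

\begin{theorem}\label{t:rate}
In this scalar setting the following hold.
\begin{itemize}
\item[i.] Let Assumption \ref{main} hold, and suppose that $\JF$ is attained by feedback laws $\varphi_t$ that are $K$-Lipschitz and bounded by $K$. Then, with $C$ depending only on $K$ and $T$,
\[
J^{N,*}_A-\JF\le\frac C{1+k_*} .
\]
\item[ii.] For every $\sigma_0>0$ there is $c_0>0$ with the following property. For every $\sigma\ge\sigma_0$ and every $N,A$ as above, some model satisfying the conditions of part i with $K=T=1$ has
\[
J^{N,*}_A-\JF\ge\frac{c_0}{1+k_*} .
\]
\end{itemize}
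\end{theorem}

\begin{proof}
\emph{Proof of i.} Let $k=\lfloor k_*/8\rfloor$. If $k<K$ the zero control suffices, so assume that $k\ge K$. We use three classical facts \cite{DL}.
\begin{itemize}
\item A $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $C\lambda/k$ of a polynomial of degree at most $k$ whose supremum norm on $[-1,1]$ is no larger (Jackson's operator).
\item A polynomial $P$ of degree at most $k$ satisfies $|P(s)|\le(2|s|)^k\sup_{[-1,1]}|P|$ for real $|s|\ge1$.
\item A trigonometric polynomial $f$ with frequencies at most $\omega$ satisfies $\sup|f'|\le\omega\sup|f|$ (Bernstein's inequality).
\end{itemize}

Let $\eta=\min\{1,1/(\sigma\sqrt k)\}$ and $s(x)=\sin(\eta x)/\sin\eta$. The map $s$ is a bijection of $[-1,1]$, with derivative at least $\cos1$ there. Approximate $\varphi_t\circ s^{-1}$ by a polynomial $P_t$ as above, and put $f_t=P_t\circ s$. Then $|f_t-\varphi_t|\le C/k$ on $[-1,1]$. On $\R$, the function $f_t$ has frequencies at most $\eta k$ and is bounded by $K(3/\eta)^k$. Define
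\[
g_t=\sum_{n\ge0}\frac{(-\sigma^2/2)^n}{n!}f_t^{(2n)} .
\]
This multiplies the frequency $\omega$ by $e^{\sigma^2\omega^2/2}$, so $\E g_t(x+\sigma v)=f_t(x)$. By Bernstein's inequality and the choice of $k$,
\[
\sup|g_t|\le Ke^{k/2}(3/\eta)^k\le K(2+\sigma^2k)^{3k}\le\frac Kk(2+\sigma^2k)^{4k}\le\frac Kk\sqrt M\le A .
\]
If every agent plays $g_t(y^i_t)$, then $\E_\x|a_t-\varphi_t(x_t)|^2\le C/k^2$. The claim follows from \eqref{static} and \eqref{G}.

\medskip
\noindent\emph{Proof of ii.} Put $\kappa=\max\{1,k_*\}$ and $\omega=C_0\kappa$, where $C_0\ge50$ will depend only on $\sigma_0$. Let $x_0$ be uniform on $[-1,1]$, and take
\[
c(x,a)=|a-\varphi(x)|,\qquad\varphi(x)=\frac{\sin\omega x}{\omega}.
\]
Then $\JF=0$. Suppose that some policy, deterministic if $N<\infty$, has cost at most $1/(100\omega)$. We derive a contradiction. Write $\mathrm{err}(x)=\E_x|S-\varphi(x)|$, so that $\int_{-1}^1\mathrm{err}\le1/(50\omega)$.

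The interval $[-1,1]$ contains at least $\omega/\pi-2$ of the periods $[2\pi l/\omega,2\pi(l+1)/\omega]$. Call a period good if each of its subsets $\{\varphi\ge1/(2\omega)\}$ and $\{\varphi\le-1/(2\omega)\}$ contains a point with $\mathrm{err}\le1/(8\omega)$. Any other period contributes at least $\pi/(12\omega^2)$ to $\int\mathrm{err}$. So there are at least $\omega/5$ good periods. With $n=\lceil\omega/3\rceil$, we obtain points $z_0<\dots<z_n$ at which $\varphi$ alternates in sign, $|\varphi|\ge1/(2\omega)$ and $\mathrm{err}\le1/(8\omega)$.

Let $\ell=\log(8M\omega)$, $\varrho=2+\sigma\sqrt{2\ell}$ and $B=[z_0-\varrho,z_0+\varrho]$. Then $P_x(B^c)\le e^{-\ell}$ for all $x\in[-1,1]$. Let $g=\sum_i\xi_i$, or for $N=\infty$ let $g$ be the mean action given the observation. We claim that
\begin{align}\label{alt}
\operatorname{sgn}(\varphi(z_l))\,\E_{z_l}[g;B]\ge\frac1{8\omega}\quad(0\le l\le n),\qquad\E_{z_0}[|g|;B]\le M .
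\end{align}

If $M=A^2$, this follows from $|g|\le A\le M$ and $|\E_xg-\varphi(x)|\le\mathrm{err}(x)$.

If $M=N$, let $E$ be the event that all observations lie in $B$. It has probability at least $1/2$. Given $E$, the observations are independent with law $P_x(\cdot|B)$, so $\E_x[S|E]=\E_x[g|B]$. At $x=z_l$ this number is within $2\,\mathrm{err}(z_l)\le1/(4\omega)$ of $\varphi(z_l)$, which gives the first part of \eqref{alt}. By independence and Jensen's inequality, for each $i$,
\[
\E_{z_0}\big[\,|\xi_i-\E_{z_0}[\xi_i|B]|\;\big|\,B\big]\le\E_{z_0}\big[\,|S-\E_{z_0}[S|E]|\;\big|\,E\big]\le\frac1{2\omega}.
\]
Summing over $i$ gives $\E_{z_0}[\,|g|\,|B]\le5/(4\omega)+N/(2\omega)\le M$. This proves \eqref{alt}.

Now consider the smooth function
\[
F(x)=e^{(x-z_0)^2/(2\sigma^2)}\,\E_x[g;B]=\E_{z_0}\big[g(y)\,e^{(x-z_0)(y-z_0)/\sigma^2};B\big].
\]
By \eqref{alt}, the terms of the divided difference $\sum_lF(z_l)/\prod_{l'\ne l}(z_l-z_{l'})$ all have the same sign. Its absolute value is therefore at least $2^{-n}/(8\omega)$. It also equals $F^{(n)}(x)/n!$ for some $x\in[-1,1]$, and $|F^{(n)}(x)|\le M(\varrho/\sigma^2)^ne^{2\varrho/\sigma^2}$. With $\beta=2\varrho/\sigma^2$, we conclude that
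\begin{align}\label{contra}
1\le e^{\ell+\beta}\,(e\beta/n)^n .
\end{align}

Let $\lambda=\log(2+\sigma^2\kappa)$, so that $\log M\le\kappa\lambda$. For large $C_0$ we have $\ell\le\sqrt{C_0}\,\kappa\lambda$. With constants $C'$ that depend only on $\sigma_0$, we also have $\beta\le C'\sqrt\ell/\sigma$, hence $\beta\le C'\ell$, and $\lambda/(\sigma^2\kappa)\le C'e^{-\lambda/2}$. Thus, for large $C_0$,
\[
\frac{e\beta}n\le C'C_0^{-3/4}\Big(\frac\lambda{\sigma^2\kappa}\Big)^{1/2}\le e^{-\lambda/4}.
\]
The right side of \eqref{contra} is then at most $\exp\big((C'\sqrt{C_0}-C_0/12)\kappa\lambda\big)$, which is less than one for large $C_0$. This contradiction shows that $J^{N,*}_A\ge1/(100C_0\kappa)$.
\end{proof}

\begin{remark}
For fixed $\sigma$ we have $k_*\sim\log M/\log\log M$. With unconstrained actions, the worst-case loss is therefore of order $\log\log N/\log N$. For the infinite population problem of \cite{BK} with actions in $[-A,A]$, it is of order $\log\log A/\log A$. A controller that applies $\varphi_t$ to the pooled observation, projected onto $[-1,1]$, loses only $O(\sigma/\sqrt N)$. For a small accuracy $\delta$, pooling thus needs $O(\sigma^2/\delta^2)$ agents, while the decentralized team needs $\log N\asymp\delta^{-1}\log(2+\sigma^2/\delta)$ in the worst case. The model in part ii depends on $M$ and $\sigma$, and a particular model may converge faster.
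\end{remark}

\section{Conclusion}

We studied teams that control a common hidden state through their average action. Under weak observations and with unconstrained actions, such a team is asymptotically equivalent to one controller that is affine in noisy features of the state path. For Gaussian noise these features are monomials, and the population size determines the largest usable degree. This gives a finite dimensional family of asymptotically optimal policies. It also shows that the lack of communication can raise the number of agents required from polynomial to superpolynomial in the noise level.

The results use comparable transition densities, a bounded signal, and a cost with no charge for individual effort. They do not cover deterministic plants or linear Gaussian plants. If the signal is unbounded, the team may be able to amplify information through the plant until single agents can read it. Identifying the limit in that case remains open.

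\end{document}
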